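# SHARP ATTENTION ON A FINITE GRID: A SPACE LAW AT EVERY TEMPERATURE IN FIXED DIMENSION $d\ge2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the memory of streaming attention on a finite input grid depends on the logit scale $\tau$. The dimension $d\ge2$ is fixed, values are scalar, and the tolerance is $T^{-\beta}$ in the energy-normalized error. There are $M\le T$ legal keys, and queries have $O(\log T)$ bits. In this setting we prove upper and lower bounds that match within a constant factor, uniformly over all $\tau>0$.

Write $R=\ln T$. If keys and queries share a grid of spacing at most $1/R$, optimal space has five phases. It rises to $\Theta(R^{1+2d/(d+1)}M^{(d-1)/(d+1)})$ bits, stays there, and then *falls* to $\Theta(RM^{(d-1)/(d+1)})$. The exponent of $M$ comes from Andrews' theorem on lattice polytopes. Our upper bound extends that theorem, within a ball, from vertices to lattice points with disjoint shrunken Macbeath regions. The resulting summary is deterministic and pays for its workspace, but it is not time-efficient. The lower bound covers arbitrary randomized states and uses a single nonzero value in the whole stream.

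## 1 INTRODUCTION

When keys are quantized, how much more memory does sharp attention need than diffuse attention? Anonymous (2026) showed that with $M$ legal grid keys, fixed dimension and polynomial accuracy, the optimal space is

$$\Theta\big(R\min\{M,(R/\ln R)^d\}\big),\qquad R=\ln T. \tag{1}$$

That result holds for the kernel $e^{\tau k^\top q}$ at fixed $\tau$ and leaves growing $\tau$ open. At fixed $\tau$, no token keeps a constant share of the attention. One might expect the second term of (1) to grow with $\tau$ until the full $\Theta(RM)$-bit histogram is needed. For $d\ge2$ and grids much finer than $1/R$, this never happens.

**Lattice convexity limits what queries can see.** A sharp query sees only keys near the boundary of their convex hull. A polytope on the grid has $O(M^{(d-1)/(d+1)})$ vertices (Andrews, 1963). Counting vertices is not enough, because high-accuracy softmax also sees ties, near-ties and keys below the boundary. We prove a robust form of the vertex bound that accounts for these keys with no logarithmic loss.

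**A matching law at every scale.** Theorem 1 gives the optimal space in terms of $\tau$, the key precision and the query precision. The rate (1) survives for $R^{-O(1)}\le\tau\le R^{1-\Omega(1)}$. On fine grids it fails as soon as $\tau=R^{1-o(1)}$. At larger scales the hard instances consist of many small lattice clusters, each read by queries arranged along the dual basis.

**Sharper attention can be cheaper.** At very large $\tau$, one step of the query grid changes the logits so much that queries can no longer resolve the inside of a cluster. On grids of spacing at most $1/R$, memory then drops from its peak by a factor $\Theta(R^{2d/(d+1)})$.

**Scope.** Constants depend on $d$. The constant-factor law concerns scalar values, polynomial accuracy and streams long enough to hold the hard instance; $M\le T$ suffices. At coarser accuracy, down to $\varepsilon=.1$, the bounds match within a polylogarithmic factor.

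## 2 MODEL AND MAIN RESULTS

We use the model of Anonymous (2026), with a free logit scale and a separate query precision. Let $\mathbb B$ be the Euclidean unit ball, $\mathcal K_{d,b}=\mathbb B\cap(2^{-b}\mathbb Z)^d$, and $M_{d,b}=|\mathcal K_{d,b}|=\Theta_d(2^{bd})$. Keys lie in $\mathcal K_{d,b}$, queries in $\mathcal K_{d,b'}$, and values in $[-1,1]\cap2^{-b}\mathbb Z$. On a nonempty prefix put

$$s_i=e^{\tau k_i^\top q},\quad Z=\sum_i s_i,\quad A=\frac1Z\sum_i s_iv_i,\quad \Gamma=\frac{\|s\|_2\|v\|_2}{Z}.$$

A stream has at most $T$ insertions and $T$ queries. With probability at least $1-\delta$, every answer must satisfy $|\widehat A-A|\le\varepsilon\Gamma$. The optimal spaces $S_{\rm obl}\le S_{\rm ad}\le S_{\rm det,ad}$ refer to randomized algorithms on oblivious streams, randomized algorithms under output feedback, and deterministic algorithms.

**Memory convention.** Our upper bounds pay for state, parameters and temporary work. Our lower bounds count only the state at one moment, so they also hold with a free clock and free workspace.

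Write $Q=2^b$, $Q'=2^{b'}$ and $\alpha=(d-1)/(d+1)$. Define

$$m=\max\left\{1,\left\lfloor\min\left\{Q,\ Q',\ \frac{R}{\ln(e+R/\tau)},\ \sqrt{\frac{QQ'R}{\tau}}\right\}\right\rfloor\right\}, \tag{2}$$

$$\kappa=\min\left\{\sqrt{1+\tau/R},\ (Q/m)^{\frac d{d+1}},\ (Q'/m)^{\frac d{d-1}}\right\},\qquad D=m^d\kappa^{d-1}. \tag{3}$$

Up to constants, the hard instance has $\kappa^{d-1}$ clusters of $m^d$ keys.

**Theorem 1 (Every logit scale).** *Fix $d\ge2$, $\beta,C_b>0$ and $\gamma\in(0,1)$. Let $\varepsilon=T^{-\beta}$, $0\le b,b'\le C_b\log_2T$, $0<\delta\le.01$ and $\tau>0$. For sufficiently large $T$,*

$$cR\min\{D,T^{1-\gamma}\}\ \le\ S_{\rm obl}\ \le\ S_{\rm det,ad}\ \le\ CRD.$$

*The positive constants $c,C$ and the threshold on $T$ depend only on $d,\beta,C_b,\gamma$. In particular, if $M_{d,b}\le T$, all three spaces are*

$$\boxed{\Theta_{d,\beta,C_b}\big(R\,m^d\kappa^{d-1}\big)\quad\text{uniformly in }\tau>0.}$$

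**Corollary 2 (Five phases).** *In Theorem 1, suppose $b'=b$, $Q\ge R$ and $M=M_{d,b}\le T$. Put $\tau_1=R(Q/R)^{2d/(d+1)}$. The three spaces have the following order.*

| Logit scale | Optimal bits |
|---|---|
| $0<\tau\le R$ | $R\,\big(1+R/\ln(e+R/\tau)\big)^d$ |
| $R\le\tau\le\tau_1$ | $R^{(d+3)/2}\,\tau^{(d-1)/2}$ |
| $\tau_1\le\tau\le Q^2/R$ | $R^{1+2d/(d+1)}\,M^{\alpha}$ |
| $Q^2/R\le\tau\le Q^2R$ | $R\,(Q^2R/\tau)^{d/(d+1)}\,M^{\alpha}$ |
| $\tau\ge Q^2R$ | $R\,M^{\alpha}$ |

**Corollary 3 (Coarser accuracy).** *Keep the assumptions of Theorem 1 with $M_{d,b}\le T$, but allow any $T^{-\beta}\le\varepsilon\le.1$. All three spaces are $\Omega(\kappa^{d-1})$ and $O(R^{d+1}\kappa^{d-1})$.*

The geometric result behind the upper bound needs two definitions. For an interior point $x$ of a convex body $K$, let

$$K_x=(K-x)\cap(x-K),$$

so that $x+K_x$ is the *Macbeath region* at $x$. Call $X\subset\operatorname{int}K$ *$t$-separated* if the sets $x+tK_x$, $x\in X$, are pairwise disjoint.

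**Theorem 4 (A robust Andrews bound).** *Let $d\ge2$, and let the convex body $K\subset\mathbb R^d$ lie in some ball of real radius $Q\ge1$. Then*

$$\sum_{y\in\mathbb Z^d\cap\operatorname{int}K}\frac1{|K_y\cap\mathbb Z^d|}=O_d(Q^{d\alpha}). \tag{4}$$

*For $0<t<1$, every $t$-separated set of integer points has size $O_{d,t}(Q^{d\alpha})$.*

The denominator in (4) counts the ways to write $y$ as the midpoint of an ordered pair of integer points of $K$. If $K$ is a slightly thickened lattice polytope, each vertex of the polytope contributes 1. Thus (4) extends the vertex bound to a weighted count of all lattice points.

## 3 A CLUSTERED FREQUENCY CHANNEL

From now on, scale keys and queries to integer vectors $y\in\mathcal Y=\mathbb Z^d\cap Q\mathbb B$ and $z\in\mathcal Z=\mathbb Z^d\cap Q'\mathbb B$. The logit is $\theta\,y\cdot z$, where $\theta=\tau/(QQ')$. Write $h_Y(z)=\max_{y\in Y}y\cdot z$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

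A *$(J,n,\sigma)$-cluster system* consists of $n$-element sets $\mathcal Y_j\subset\mathcal Y$ and $\mathcal Z_j\subset\mathcal Z$, for $j\le J$, with two properties.

- **Conditioning.** Each matrix $G_j=\big(e^{\theta(y\cdot z-h_{\mathcal Y_j}(z))}\big)_{z\in\mathcal Z_j,\,y\in\mathcal Y_j}$ is invertible, with $\|G_j^{-1}\|_\infty\le T^\sigma$.
- **Isolation.** If $z\in\mathcal Z_j$, $y\in\mathcal Y_{j'}$ and $j'\ne j$, then $e^{\theta(y\cdot z-h_{\mathcal Y_j}(z))}\le1/T$.

**Lemma 5 (Clustered channel).** *Fix $0<\sigma\le\beta/7$. Suppose there is a $(J,n,\sigma)$-cluster system with $n\le R^d$ and $J\le T^{1-3\sigma}$. Then, for $\varepsilon=T^{-\beta}$ and large $T$,*

$$S_{\rm obl}\ge Jn\big[(1-\delta)\sigma\log_2T-1\big].$$

Encoding by inverting the response matrix and rounding to frequencies is the idea of Anonymous (2026). For sharp attention, storing the message in the values would make $\Gamma$ grow like $\sqrt J$. We therefore store it in the multiplicities of zero-valued tokens. The decoder adds one token of value 1, which gives $\Gamma\le1$ for any number of clusters. Appendix A gives the proof.

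**Proposition 6 (Lattice clusters).** *For fixed $d\ge2$ and $\sigma>0$, there is a $(J,\ell^d,\sigma)$-cluster system with $J=\Omega_{d,\sigma}(\kappa^{d-1})$ and $\Omega_{d,\sigma}(m)\le\ell\le m$.*

**Dual frames.** The clusters lie in thin caps of a sphere. A cap can be much thinner than one grid step, so coordinatewise rounding would destroy isolation. For at least half of all directions, however, some basis of $\mathbb Z^d$ has the shape of the cap. We place keys along this basis and queries along its dual. Each $G_j$ is then a diagonally rescaled tensor power of a Vandermonde matrix. Appendix B gives the construction.

## 4 WHY THE GRID CAPS THE MEMORY

For nonempty $Y\subset\mathcal Y$, define the normalized rows

$$f_z(y)=e^{\theta(y\cdot z-h_Y(z))}\in(0,1],\qquad y\in Y.$$

**Proposition 7 (Approximate rank).** *Fix $d\ge2$ and $\Lambda>0$. For every nonempty $Y\subset\mathcal Y$ there is a subspace $V\subset\mathbb R^Y$ of dimension $O_{d,\Lambda}(D)$ such that each $f_z$, $z\in\mathcal Z$, is within $T^{-\Lambda}$ of $V$ in the maximum norm.*

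We split $Y$ into Macbeath cells. On a cell, each row is either negligible or has logits that vary by $O(R)$. In a reduced lattice basis, such a row factors into $d$ univariate exponentials. A side of length $a$ holds $O(1+a)$ key positions, but it admits only $O(1+R/(\theta a))$ integer query slopes. These two counts cannot both be large, which explains the last term of (2) and the falling phase. Theorem 4, applied to each residue class modulo $m$, then sums the contributions of the cells.

**From rank to a streaming state.** The space $V$ changes with the stream, but the algorithm never stores it. It keeps $O(D)$ positively weighted keys and removes one whenever there are too many. Proposition 7 and Carathéodory's theorem guarantee an accurate reweighting. Appendices C and D contain the proofs.

## 5 SCOPE AND QUERY PRECISION

**Keys and queries play different roles.** For $M_{d,b}\le T$ and $\tau\ge QQ'R$, Theorem 1 gives

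$$\Theta\big(R\min\{M_{d,b}^{\alpha},\,M_{d,b'}\}\big).$$

Memory can be linear in the number of legal queries, although it is sublinear in the number of legal keys. Queries with $\lceil\alpha b\rceil$ fractional bits already force the full cost in this regime.

**What is not covered.** We make no claim for $d=1$, for growing $d$, or for floating-point alphabets. The bounds need not match when $D>T^{1-\gamma}$. The summary uses exhaustive search, so it establishes a space bound only.

## 6 RELATED WORK

**Streaming attention.** Anonymous (2026) is the closest work. For $d\ge2$, Theorem 1 contains its fixed-dimension scalar rate and the fixed-temperature extension of that rate. Haris and Onak (2025) prove compression barriers under multiplicative error. Kochetkova et al. (2025) study the error scale used here. Chen et al. (2026) obtain nearly tight dependence on radius and accuracy in polylogarithmic dimension, and Liberty et al. (2026) treat static coresets. These four papers do not prescribe an input grid. Reading the softmax denominator through attention outputs appears in Chen et al. (2026), and in He and Yu (2026) for constant-valued histories.

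**Large logits in fixed dimension.** Gupta et al. (2025) keep a logarithmic window below the maximum logit and approximate the exponential there by a polynomial. We use that idea on each cell. Their work and that of Huang and Chen (2026) concern running time. Sui et al. (2026) cover the softmax rows of spherical queries by $O((1+\tau/\varepsilon^2)^{(d-1)/2})$ representatives. The exponent of $\tau$ in our second phase is therefore already known for approximation rank. That cover is polynomial in $1/\varepsilon$ and does not use a grid.

**Convexity and lattices.** Bárány and Larman (1998) showed that integer hulls of balls attain Andrews' bound. Macbeath covering arguments go back to Ewald et al. (1970). Lemma 9 is a variant of known packing bounds (Arya et al., 2017; Abdelkader and Mount, 2026), proved here with the projection device of Dudley (1974). We also borrow random sublattices of prime index (Khot, 2005; Dadush and Kun, 2013) and repeated Carathéodory reduction (Litterer and Lyons, 2012). We know of no earlier statement of Theorem 4. Its proof uses Andrews' theorem as a black box.

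## 7 CONCLUSION

In fixed dimension $d\ge2$, with polynomial accuracy and at most $T$ legal keys, one formula gives the memory of scalar attention on a grid at every logit scale. Lattice convexity caps the dependence on the alphabet at $M^{(d-1)/(d+1)}$, up to powers of $\ln T$. On a fine common grid, the most expensive scales are intermediate ones.

## AI USAGE AND REPRODUCIBILITY STATEMENT

An AI system developed and wrote this paper. The proofs have not been machine-checked, and no claim depends on an experiment.

## REFERENCES

A. Abdelkader and D. M. Mount. Convex approximation and the Hilbert geometry. arXiv:2607.28885, 2026.

G. E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Trans. Amer. Math. Soc.*, 106:270–279, 1963.

Anonymous. Finite-precision streaming attention: Space bounds and the role of randomness. Submitted to ICLR 2027, 2026.

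S. Arya, G. D. da Fonseca, and D. M. Mount. On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.*, 58, 2017.

I. Bárány and D. G. Larman. The convex hull of the integer points in a large ball. *Math. Ann.*, 312:167–181, 1998.

J. W. S. Cassels. *An Introduction to the Geometry of Numbers*. Springer, 1959.

J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

D. Dadush and G. Kun. Lattice sparsification and the approximate closest vector problem. In *SODA*, 2013.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10, 1974.

G. Ewald, D. G. Larman, and C. A. Rogers. The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17, 1970.

W. Gautschi. On inverses of Vandermonde and confluent Vandermonde matrices. *Numer. Math.*, 4, 1962.

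S. Gupta, B. Huang, B. Saha, Y. Xu, and C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840, 2025.

T. Haris and K. Onak. Compression barriers in autoregressive transformers. In *COLT*, 2025.

J. He and D. Yu. Finite-horizon observability and streaming complexity of softmax attention. arXiv:2612.10650, 2026.

Z. Huang and G. Chen. Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds. arXiv:2611.06055, 2026.

S. Khot. Hardness of approximating the shortest vector problem in lattices. *J. ACM*, 52, 2005.

E. Kochetkova, K. Sheth, I. Han, A. Zandieh, and M. Kapralov. Streaming attention approximation via discrepancy theory. In *NeurIPS*, 2025.

E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.*, 22, 2012.

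Y. Sui, J. Zhang, and Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.

## A PROOF OF THE CLUSTERED CHANNEL

Put $L=\lceil\sigma\log_2T\rceil$, $\Delta=n+3$ and $r=\lceil\Delta2^LT^\sigma\rceil$. Since $n\le R^d$, we have $2rn+2\le T^{3\sigma}$ for large $T$.

**Encoding.** Alice holds independent uniform symbols $X_{j,z}\in\{0,\dots,2^L-1\}$, for $j\le J$ and $z\in\mathcal Z_j$. By conditioning,

$$r\mathbf 1+\Delta G_j^{-1}X_j\in[0,2r]^n.$$

She rounds the entries to nearest integers $c_y$, $y\in\mathcal Y_j$, and inserts $c_y$ copies of $(y,0)$. Isolation makes the sets $\mathcal Y_j$ disjoint, so this is unambiguous. She sends the state to Bob.

**Decoding.** To read $X_{j,z}$, Bob inserts $(y^*,1)$, where $y^*\in\mathcal Y_j$ maximizes $y\cdot z$, and asks the query $z$. The stream has at most $2rnJ+1\le T$ tokens. We have $\|v\|_2=1$, so $\Gamma\le1$, and

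$$A=\frac1{1+\widetilde Z},\qquad \widetilde Z=\sum_yc_y\,e^{\theta(y\cdot z-h_{\mathcal Y_j}(z))}.$$

Entries of $G_j$ are at most 1, and the other clusters contribute at most 1 in total. Hence

$$\widetilde Z\le2rn+1,\qquad \big|\widetilde Z-r(G_j\mathbf 1)_z-\Delta X_{j,z}\big|\le n/2+1.$$

Two messages that differ in $X_{j,z}$ give values of $\widetilde Z$ at least $\Delta-n-2=1$ apart. Their values of $A$ therefore differ by at least $T^{-6\sigma}$, which exceeds $2\varepsilon$ for large $T$. So a valid answer determines $X_{j,z}$.

**Information.** By Fano's inequality, each symbol has entropy at most $1+\delta L$ given the state. The symbols are independent, so the state carries at least $Jn[(1-\delta)L-1]$ bits. This proves Lemma 5. □

## B LATTICE CLUSTERS WITH EXPLICIT CONDITIONING

### B.1 Reduced bases and frames

We use a standard fact. For every origin-symmetric convex body $\Sigma$, there are a basis $w_1,\dots,w_d$ of $\mathbb Z^d$ and reals $a_i>0$ with

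$$\Big\{\sum_it_iw_i:|t_i|\le a_i\Big\}\subset\Sigma\subset\Big\{\sum_it_iw_i:|t_i|\le C_da_i\Big\}, \tag{5}$$

where the $t_i$ are real. Indeed, Minkowski's second theorem and Mahler's basis theorem (Cassels, 1959) give a basis with $\operatorname{vol}(\Sigma)\prod_i\|w_i\|_\Sigma=O_d(1)$. Taking $a_i=1/(d\|w_i\|_\Sigma)$ gives the first inclusion. If $u=\sum t_iw_i\in\Sigma$, then $\Sigma$ contains the cross-polytope on $\pm u$ and $\pm w_j/\|w_j\|_\Sigma$, $j\ne i$. Comparing volumes gives $|t_i|=O_d(a_i)$.

For $\lambda\ge1$ and a unit vector $\omega$, define the symmetric map of determinant one

$$\Phi_\omega=\lambda^{1/d}(I-\omega\omega^\top)+\lambda^{1/d-1}\omega\omega^\top.$$

**Lemma 8 (Frames).** *For $d\ge2$ there is $C_0=C_0(d)\ge1$ with the following property. For every $\lambda\ge1$, at least half of the directions $\omega$, in spherical measure, admit $B_\omega\in GL_d(\mathbb Z)$ with*

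$$\|\Phi_\omega^{-1}B_\omega\|_2\le C_0,\qquad\|B_\omega^{-1}\Phi_\omega\|_2\le C_0.$$

*Proof.* If a nonzero integer vector $w$ lies in $c\Phi_\omega\mathbb B$, then $|w|\le c\lambda^{1/d}$ and $|w\cdot\omega|\le c\lambda^{1/d-1}$. For uniform $\omega$, the second event has probability $O_d(c\lambda^{1/d-1}/|w|)$. Since $\sum_{0<|w|\le s}|w|^{-1}=O_d(s^{d-1})$, the union of these events has probability $O_d(c^d)$. Fix $c$ so that this is at most $1/2$.

For any remaining direction, apply (5) to $\Sigma=\Phi_\omega\mathbb B$. As $a_iw_i\in\Sigma$ and $w_i\notin c\Sigma$, we have $a_i<1/c$. As $\operatorname{vol}\Sigma=\operatorname{vol}\mathbb B$, we also have $\prod_ia_i=\Omega_d(1)$. So every $a_i$ is $\Theta_d(1)$. Let $B_\omega$ have columns $w_i$. The two inclusions in (5) give the two norm bounds. □

### B.2 Parameters for Proposition 6

Put $C_1=\sqrt d\,C_0$. Let $C_2\ge\max\{d,4C_1\}$ depend only on $d$ and be large enough for (8) below. Set $\kappa_0=2C_2^2$. We will choose constants $0<c_1\le c_2\le1/d$, first $c_2$ and then $c_1$. Define

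$$\ell=\max\{1,\lfloor c_1m\rfloor\},\qquad\tau_*=\min\{\tau,R\},\qquad\Pi=\max\Big\{1,\frac{c_2\tau_*}{\theta\ell^2}\Big\}.$$

If $\ell\ge2$, then (2) gives $m^2\le\min\{QQ',R/\theta\}=\tau_*/\theta$. In that case the second term attains the maximum defining $\Pi$.

In each case below we specify $U,U'\ge1$ with $UU'\ge\Pi$. Factor $\Pi$ into two reals in $[1,U]$ and $[1,U']$, and round both down. This gives positive integers $g\le U$ and $g'\le U'$ with $\Pi/4\le gg'\le\Pi$. Then $\eta=\theta gg'$ satisfies

$$\eta\ell^2\ge c_2\tau_*/4,\qquad\text{and}\qquad\eta\ell^2\le c_2\tau_*\ \text{ if }\ell\ge2. \tag{6}$$

The indices $s,t$ below range over $\{0,\dots,\ell-1\}^d$.

### B.3 Placement and isolation

**Case $\kappa\le\kappa_0$.** One cluster suffices. If $\ell=1$, use key 0 and query 0. Otherwise take

$$U=\frac Q{\sqrt d\,\ell},\qquad U'=\frac{Q'}{\sqrt d\,\ell}.$$

Both are at least 1 because $\ell\le m/d$, and $UU'=\tau/(d\theta\ell^2)\ge\Pi$. The keys $y_t=gt$ and queries $z_s=g's$ are legal, and their logits lie in $[0,d\eta\ell^2]$.

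**Case $\kappa>\kappa_0$.** Now (3) gives $\tau>R$ and $\kappa^2\le2\tau/R$. Put $\lambda=\kappa/\kappa_0$ and

$$U=\frac{Q}{C_2\ell\lambda^{1+1/d}},\qquad U'=\frac{Q'}{C_2\ell\lambda^{1-1/d}}.$$

By (3), $\kappa^{1+1/d}\le Q/m$ and $\kappa^{1-1/d}\le Q'/m$. Hence $U,U'\ge\sqrt{\kappa_0}/C_2\ge1$. Also

$$UU'=\frac{\tau\kappa_0^2}{\theta C_2^2\ell^2\kappa^2}\ge\frac R{\theta\ell^2},$$

so $UU'\ge\Pi$.

Let $\omega$ be a direction supplied by Lemma 8. Round $\ell\lambda^{1+1/d}B_\omega^{-1}\omega$ and $2C_1\ell\lambda^{1-1/d}B_\omega^\top\omega$ to nearest integer vectors $t^0$ and $s^0$. The cluster at $\omega$ consists of the integer vectors

$$y_t=gB_\omega(t^0+t),\qquad z_s=g'B_\omega^{-\top}(s^0+s).$$

Each offset, including its rounding error, has Euclidean norm at most $\sqrt d\,\ell$. Lemma 8 therefore gives vectors $\xi,\chi$ of norm at most $C_1$ with

$$y_t=g\ell(\lambda^{1+1/d}\omega+\Phi_\omega\xi),\qquad z_s=g'\ell(2C_1\lambda^{1-1/d}\omega+\Phi_\omega^{-1}\chi).$$

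Write $\xi=\xi^\perp+\xi^\parallel\omega$ with $\xi^\perp\perp\omega$, and likewise for $\chi$. Then

$$y_t=g\ell\lambda^{1/d}\big(\lambda\omega+\xi^\perp+\xi^\parallel\omega/\lambda\big),\qquad z_s=g'\ell\lambda^{-1/d}\big(a\lambda\omega+\chi^\perp\big). \tag{7}$$

Here $a=2C_1+\chi^\parallel\in[C_1,3C_1]$ depends only on the query. The bounds $g\le U$ and $g'\le U'$ make all these vectors legal.

Take a query $z$ from the cluster at $\omega$ and a key $y$ from the cluster at $\omega'$. Put $u=\lambda|\omega-\omega'|$, and expand the inner product of the two parenthesized vectors in (7).

- The leading term is $a\lambda^2\omega\cdot\omega'=a\lambda^2-au^2/2$.
- The cross terms $\lambda\omega'\cdot\chi^\perp$ and $a\lambda\xi^\perp\cdot\omega$ are $O_d(u)$, because $\chi^\perp\perp\omega$ and $\xi^\perp\perp\omega'$.
- All other terms are $O_d(1)$.

Thus

$$\left|\frac{\theta\,y\cdot z}{\eta\ell^2}-a\lambda^2+\frac{au^2}2\right|\le C_2(1+u). \tag{8}$$

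At $u=0$, this shows that the logits of $z$ vary by at most $2C_2\eta\ell^2$ over its own cluster. In general, the logit of $y$ minus the maximum logit in the query's own cluster is at most

$$\eta\ell^2\big(C_2(2+u)-C_1u^2/2\big).$$

By (6), this is at most $-R$ whenever $u\ge u_0$, for a constant $u_0=u_0(d,c_2)$.

Choose a maximal set of directions from Lemma 8 with pairwise distances at least $u_0/\lambda$. Their clusters satisfy isolation. Balls of radius $u_0/\lambda$ around these directions cover half the sphere, so $J=\Omega(\lambda^{d-1})=\Omega(\kappa^{d-1})$.

### B.4 Conditioning

If $\ell=1$, each block is the matrix $(1)$. Assume $\ell\ge2$. In both cases a block $G$ has entries in $[e^{-2C_2\eta\ell^2},1]$. Moreover $\theta\,y_t\cdot z_s=\eta(t^0+t)\cdot(s^0+s)$, with $t^0=s^0=0$ in the first case. Hence

$$G_{st}=\frac{G_{s0}}{G_{00}}\,e^{\eta s\cdot t}\,G_{0t},\qquad\|G^{-1}\|_\infty\le e^{4C_2\eta\ell^2}\|W^{-1}\|_\infty^d,$$

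where $W=(e^{\eta ij})_{0\le i,j<\ell}$.

The rows of $W^{-1}$ are the coefficient vectors of the Lagrange polynomials for the nodes $x_i=e^{\eta i}$. As in Gautschi (1962), row $i$ has absolute sum at most

$$\prod_{j\ne i}\frac{1+x_j}{|x_i-x_j|}\le\prod_{j\ne i}\frac2{1-e^{-\eta|i-j|}}\le2^\ell\prod_{j=1}^{\ell}\Big(1+\frac1{\eta j}\Big)^2\le\Big(4+\frac4{\eta\ell}\Big)^{2\ell}.$$

The second step uses $1/(1-e^{-x})\le1+1/x$. The third uses $1+\frac1{\eta j}\le\frac\ell j(1+\frac1{\eta\ell})$ and $\ell^\ell/\ell!\le e^\ell$.

By (6) and $\ell\le R$, we have $1/(\eta\ell)\le(4/c_2)(1+R/\tau)$. By (2), $\ell\ln(e+R/\tau)\le c_1R$. Therefore

$$\ln\|G^{-1}\|_\infty\le4C_2c_2R+C(d,c_2)\,c_1R.$$

Choose $c_2$, and then $c_1$, so that each term is at most $\sigma R/2$. This proves Proposition 6. □

## C PACKING MACBEATH REGIONS

Constants in this appendix depend only on $d$ unless indicated.

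### C.1 Standard facts

**Andrews' theorem** (Andrews, 1963). For $d\ge2$, a $d$-dimensional polytope $P$ with vertices in a lattice of determinant $p$ has $O((\operatorname{vol}P/p)^\alpha)$ vertices.

**Centroids** (Minkowski–Radon). If a convex body $P$ has centroid $\bar q$, then $-(P-\bar q)\subset d(P-\bar q)$. In particular, $\operatorname{vol}(P-P)\le(d+1)^d\operatorname{vol}P$.

**Doubling.** For a symmetric convex body $\Sigma$ and $s\ge1$,

$$|s\Sigma\cap\mathbb Z^d|=O_{d,s}(|\Sigma\cap\mathbb Z^d|).$$

To see this, cover $s\Sigma$ by $O_{d,s}(1)$ translates of $\Sigma/2$. Within each translate, subtract one integer point from all of them.

**Stability.** A vector $w$ lies in $K_x$ exactly when $|\psi(x+w)-\psi(x)|\le\psi(x)$ for every affine $\psi$ that is nonnegative on $K$. So if $y\in x+tK_x$ with $0\le t<1$, then

$$|\psi(y)-\psi(x)|\le t\,\psi(x),\qquad(1-t)K_x\subset K_y\subset(1+t)K_x. \tag{9}$$

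### C.2 Proof of Theorem 4

For an interior integer point $y$, let $n_y=|dK_y\cap\mathbb Z^d|$. We claim that for every integer $n\ge1$,

$$\#\{y:n_y\le n\}=O(n^{1-\alpha}Q^{d\alpha}). \tag{10}$$

This is trivial for $n>Q^d$, since $K$ has $O(Q^d)$ integer points. Assume $n\le Q^d$. We will pass to cosets of a sublattice in which half of these points become vertices.

*Step 1: a small cap at each point.* Let $\bar q$ be the centroid of the polar body $P=(K-y)^\circ$. Suppose $w\in K-y$ and $\bar q\cdot w\ge0$. For each $q\in P$, the point $\bar q-(q-\bar q)/d$ lies in $P$, so

$$1\ge\big(\bar q-(q-\bar q)/d\big)\cdot w\ge-q\cdot w/d.$$

Thus $-w/d\in P^\circ=K-y$. Also $w/d\in K-y$ by convexity. We conclude that

$$\{w\in K-y:\bar q\cdot w\ge0\}\subset dK_y. \tag{11}$$

*Step 2: a random sublattice.* Choose a prime $p\in(4n,8n]$ and a uniformly random homomorphism $\phi:\mathbb Z^d\to\mathbb F_p$. Call $y$ *lonely* if $\ker\phi$ contains no nonzero vector of $dK_y$. For a lonely $y$, (11) shows that every other point $y+w$ of $K\cap(y+\ker\phi)$ has $\bar q\cdot w<0$. So $y$ is a vertex of the convex hull of that set.

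Suppose $n_y\le n$. Then $dK_y$ contains no nonzero $w\in p\mathbb Z^d$, since the segment $[0,w]$ would hold more than $n$ integer points. Each nonzero integer vector of $dK_y$ therefore lies in $\ker\phi$ with probability $1/p$. Hence $y$ is lonely with probability at least $3/4$.

*Step 3: the sublattice has no large holes.* Let $s=\lceil(4p)^{1/d}\rceil$ and $I=\{0,\dots,s-1\}^d$. Then $s\le p$ and $s=O(Q)$. Let $N_\phi$ count the ordered pairs in $I^2$ with equal images. We have

$$N_\phi\ge\frac{|I|^2}{|\phi(I)|}\ge\frac{|I|^2}p,\qquad\mathbb EN_\phi\le|I|+\frac{|I|^2}p.$$

Markov's inequality for $N_\phi-|I|^2/p$ gives

$$\mathbb P\big[|\phi(I)|\le p/2\big]\le p/|I|\le1/4.$$

Outside this event, $\phi(I)-\phi(I)=\mathbb F_p$. Then $\ker\phi$ has determinant $p$, and every point of $\mathbb R^d$ is within $\sqrt d\,s$ of every coset.

For each $y$ with $n_y\le n$, this covering property and loneliness hold together with probability at least $1/2$. By averaging, fix a $\phi$ with the covering property for which at least half of these points are lonely.

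*Step 4: counting vertices.* Consider the convex hull of the points of $K$ in one coset, if there are any. If it is not full-dimensional, move a distance $2\sqrt d\,s$ from one of its points, orthogonally to its affine hull. Then add a nearest point of the coset. This raises the dimension and keeps all old vertices.

After at most $d$ such steps, we have a full-dimensional polytope of diameter $O(Q)$. By Andrews' theorem it has $O((Q^d/p)^\alpha)$ vertices. Summing over the $p$ cosets proves (10).

*Step 5: summation.* Doubling gives $n_y=O(|K_y\cap\mathbb Z^d|)$. Group the points by $2^{j-1}<n_y\le2^j$. By (10), the sum in (4) is at most

$$O\Big(\sum_{j\ge0}2^{-j}\,2^{j(1-\alpha)}Q^{d\alpha}\Big)=O(Q^{d\alpha}),$$

because $\alpha>0$.

Finally, let $X$ be a $t$-separated set of integer points. For $x\in X$ and an integer point $y\in x+tK_x$, (9) and doubling give $|K_y\cap\mathbb Z^d|=O_{d,t}(|tK_x\cap\mathbb Z^d|)$. There are exactly $|tK_x\cap\mathbb Z^d|$ such points $y$. Each of the disjoint regions thus contributes $\Omega_{d,t}(1)$ to (4), which bounds $|X|$. □

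### C.3 Packing away from the boundary

**Lemma 9.** *Let $d\ge2$, $K\subset\mathbb B$ and $0<\rho\le1$. If $X$ is $\frac15$-separated and $X+\rho\mathbb B\subset K$, then $|X|=O(\rho^{-(d-1)/2})$.*

*Proof.* We estimate in two ways the volume of

$$\Omega=\{(u,q):u\in K,\ |q|\le2/\rho,\ h_K(q)-q\cdot u\le1\}.$$

Let $x\in X$ and $u\in x+K_x/5$. By (9), $K_u\supset\frac45\rho\mathbb B$. So the fiber of $\Omega$ over $u$ is all of $P=(K-u)^\circ$. We have $K_u^\circ=\operatorname{conv}(P\cup-P)\subset P-P$. John's theorem gives $\operatorname{vol}K_u\operatorname{vol}K_u^\circ\ge c$, and $K_u\subset\frac65K_x$. Hence $\operatorname{vol}P\ge c'/\operatorname{vol}K_x$. Integrating over the disjoint regions gives $|X|=O(\operatorname{vol}\Omega)$.

For the other estimate, fix $0<w<1$. Consider the pairs $(u,\omega)\in K\times S^{d-1}$ with $h_K(\omega)-\omega\cdot u\le w$. Let $\xi=u+\omega$, and let $\pi$ be the point of $K$ nearest to $\xi$. Then

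$$1-w\le\omega\cdot(\xi-\pi)\le|\xi-\pi|\le1.$$

By Steiner's formula, this confines $\xi$ to a set of volume $O(w)$. The projection inequality $(\xi-\pi)\cdot(u-\pi)\le0$ gives

$$|\omega-(\xi-\pi)|^2=|u-\pi|^2\le\omega\cdot(\pi-u)\le w.$$

Given $\xi$, this confines $\omega$ to spherical measure $O(w^{(d-1)/2})$. Changing variables from $u$ to $\xi$, the pairs have total measure $O(w^{(d+1)/2})$. Polar coordinates in $q$ now give

$$\operatorname{vol}\Omega=O\Big(1+\int_1^{2/\rho}s^{d-1}s^{-(d+1)/2}\,ds\Big)=O(\rho^{-(d-1)/2}).\qquad\square$$

## D THE DETERMINISTIC SUMMARY AND ITS BIT BUDGET

### D.1 Proof of Proposition 7

By (3),

$$D=\min\big\{m^d(1+\tau/R)^{(d-1)/2},\ m^d(Q/m)^{d\alpha},\ Q'^d\big\}\ge m^d. \tag{12}$$

The space $\mathbb R^Y$ has dimension $O(Q^d)$, and the span of the rows has dimension $O(Q'^d)$. This gives the third bound in (12) and settles the case $m\in\{Q,Q'\}$. Assume from now on that $m<\min\{Q,Q'\}$.

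**Small scale: $\tau\le R$.** Put $x=R/\tau\ge1$. The last term of (2) is at least $\min\{Q,Q'\}$, so $R/\ln(e+x)\le2m$. Let $h=\lceil C'R/\ln(e+x)\rceil$ for a large constant $C'$, so that $h/(e\tau)\ge\sqrt{e+x}$. Keeping $h$ Taylor terms of $e^{\theta y\cdot z}$ approximates $f_z$ within

$$e^{2\tau}(e\tau/h)^h\le T^{2-C'/2}\le T^{-\Lambda}.$$

The polynomials of degree below $h$ have dimension at most $h^d=O(m^d)$.

**Large scale: $\tau>R$.** Here (2) gives $\min\{R,\sqrt{R/\theta}\}=O(m)$. Put

$$\rho=QR/\tau,\qquad K=\operatorname{conv}Y+\rho\mathbb B\subset2Q\mathbb B.$$

The affine function $\psi_z(y)=\theta(h_K(z)-y\cdot z)$ is nonnegative on $K$. Since $\theta\rho|z|\le R$, we have $f_z\le Te^{-\psi_z}$ on $Y$.

*Cells.* Let $X$ be a maximal $\frac15$-separated subset of $Y$. For each $y\in Y$, the set $y+K_y/5$ meets $x+K_x/5$ for some $x\in X$. Applying (9) at a common point gives $\frac45K_y\subset\frac65K_x$, and therefore $y\in x+K_x/2$. Assign each $y$ to one such $x$. This partitions $Y$ into cells, and $V$ will be a direct sum of one space per cell.

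*One cell.* Fix $x\in X$, and take $w_i$ and $a_i=a_{x,i}$ from (5) for $\Sigma=K_x$. Let $H=2(\Lambda+1)R$. If $\psi_z(x)>H$, then (9) gives $f_z\le T^{-\Lambda}$ on the cell, so zero is a good enough approximation.

Otherwise, the *integers* $n_i=z\cdot w_i$ satisfy $\theta|n_i|a_i\le H$, because $a_iw_i\in K_x$. On the cell,

$$f_z\Big(x+\sum_it_iw_i\Big)=f_z(x)\prod_ie^{\theta n_it_i},\qquad t_i\in\mathbb Z,\quad|t_i|\le C_da_i.$$

Here $f_z(x)\le1$, and each exponent is $O(R)$ in absolute value. For the $i$th factor, use the smallest of three spaces, none of which depends on $z$:

1. All functions of $t_i$. This has dimension $O(1+a_i)$.
2. The span of $e^{\theta nt_i}$ over integers $|n|\le H/(\theta a_i)$. This has dimension $O(1+R/(\theta a_i))$.
3. The polynomials of degree at most $C'R$.

The first two contain the factor exactly. By Taylor's theorem, the third approximates it within any prescribed power of $1/T$ once $C'$ is large. Each factor is at most $T^{O(1)}$, so the tensor product of the chosen spaces approximates $f_z$ within $T^{-\Lambda}$.

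Since $\min\{a_i,R/(\theta a_i)\}\le\sqrt{R/\theta}$, the $i$th space has dimension $O(\min\{1+a_i,m\})$. Consequently

$$\dim V=O\Big(\sum_{x\in X}\prod_{i=1}^d\min\{1+a_{x,i},m\}\Big). \tag{13}$$

*First count.* Lemma 9 applied to $K/(2Q)$ gives $|X|=O((\tau/R)^{(d-1)/2})$. Each product in (13) is at most $m^d$. This yields the first bound in (12).

*Second count.* Consider the points $x+\sum_it_iw_i$ with integers $0\le t_i\le\min\{a_i/10,m-1\}$. They lie in $x+K_x/10$ and are pairwise incongruent modulo $m\mathbb Z^d$. So the product for $x$ in (13) is at most a constant times the number of residue classes that meet $x+K_x/10$.

Fix one class. From each region $x+K_x/10$ that meets it, pick one point $x'$ of the class. By (9),

$$x'+K_{x'}/11\subset x+K_x/5,$$

so the chosen points are $\frac1{11}$-separated. Translate the class to $m\mathbb Z^d$ and scale by $1/m$. The body now lies in a ball of radius $2Q/m\ge1$, so Theorem 4 bounds the number of chosen points by $O((Q/m)^{d\alpha})$. Summing over the $m^d$ classes yields the second bound in (12). □

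### D.2 The streaming algorithm

Let $\zeta$ be the largest power of two not exceeding $\varepsilon/(100QT^3)$. Then $\zeta\ge T^{-O(1)}$. Let $r=O(D)$ be an integer that exceeds by at least one the dimension bound of Proposition 7 at accuracy $\zeta$.

**State.** Keep three nonnegative measures $\mu^0,\mu^+,\mu^-$ on keys that have already been inserted. Each has at most $r$ atoms, weights in $\zeta\mathbb Z$, and mass at most the number of insertions. This takes $O(rR)$ bits. The parameters take $O(R)$ further bits, including a rounded copy of $e^{-\theta}$.

For an integer $0\le j\le2QQ'$, we compute $e^{-\theta j}$ within $\zeta/2$ by $j$ rounded multiplications. All factors lie in $[0,1]$, so the errors at most add. Hence $O(R)$-bit registers suffice for every $\tau$.

**Insertion.** On $(y,v)$, add the weights $1$, $\max\{v,0\}$ and $\max\{-v,0\}$ at $y$ to the three measures. Suppose the support $Y$ of one measure $\mu$ reaches size $r+1$, which implies $r<T$. Replace $\mu$ by a nonnegative measure $\nu$ on at most $r$ points of $Y$, with weights in $\zeta\mathbb Z$ and no larger mass, such that

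$$\max_{z\in\mathcal Z}\Big|\sum_{y\in Y}(\mu(y)-\nu(y))f_z(y)\Big|\le5T\zeta. \tag{14}$$

Such a measure exists even with $3T\zeta$ on the right. Add the constant functions to the space $V$ of Proposition 7, so that its dimension is at most $r$. The conic Carathéodory theorem gives a nonnegative measure on at most $r$ points of $Y$ that agrees with $\mu$ on this space. It has the same mass as $\mu$, and error at most $2T\zeta$ on every $f_z$. Rounding its weights down adds at most $r\zeta\le T\zeta$.

To find $\nu$, enumerate the candidates. For each candidate, loop over $z\in\mathcal Z$ and evaluate the sum in (14) within $T\zeta$. Accept the first candidate whose computed errors are all at most $4T\zeta$. The search succeeds, guarantees (14), and uses $O(rR)$ bits.

**Query.** Every stored key occurs in the true prefix. So each past replacement changed $\sum_y\mu(y)e^{\theta y\cdot z}$ by at most

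$$5T\zeta\,e^{\theta h_Y(z)}\le5T\zeta Z,$$

where $Z$ is the current true denominator. Each measure has been replaced at most $T$ times.

Evaluate the three sums after dividing by the largest stored exponential, which is at most $Z$. Up to this common factor, we obtain $Z$ and the positive and negative parts of the numerator, each within $6T^2\zeta Z$. Output the resulting ratio, truncated to a multiple of $\zeta$. Since $|A|\le1$,

$$|\widehat A-A|\le\frac{18T^2\zeta}{1-6T^2\zeta}+\zeta\le25T^2\zeta\le\frac{\varepsilon}{Q\sqrt T}.$$

If some value is nonzero, then $\|v\|_2\ge1/Q$ and $\|s\|_2/Z\ge1/\sqrt T$, so this error is at most $\varepsilon\Gamma$. If all values vanish, then $\mu^\pm=0$ and the output is exactly zero. These bounds hold for every input sequence, and so also under feedback. Thus $S_{\rm det,ad}=O(RD)$. □

## E COMPLETING THE MATCHING BOUNDS

**Proof of Theorem 1.** Appendix D gives the upper bound. For the lower bound, apply Proposition 6 with $\sigma=\min\{\beta/7,\gamma/3\}$, and keep $\min\{J,\lfloor T^{1-\gamma}\rfloor\}$ clusters. Since $\ell\le m\le R$, Lemma 5 gives

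$$S_{\rm obl}=\Omega\big(R\,m^d\min\{\kappa^{d-1},T^{1-\gamma}\}\big)=\Omega\big(R\min\{D,T^{1-\gamma}\}\big).$$

If $M_{d,b}\le T$, then (12) gives $D=O(R^dT^\alpha)$. Taking $\gamma=1/(d+1)$ makes the two bounds match for large $T$. □

**Proof of Corollary 2.** When $b'=b$, the third term of $\kappa$ is at least the second and can be dropped. Substituting into (2) and (3) gives the following.

- For $\tau\le R$: $m=\Theta(1+R/\ln(e+R/\tau))$ and $\kappa=\Theta(1)$.
- For $R\le\tau\le Q^2/R$: $m=\Theta(R)$ and $\kappa=\Theta(\min\{\sqrt{\tau/R},(Q/R)^{d/(d+1)}\})$. The two terms meet at $\tau_1$.
- For $Q^2/R\le\tau\le Q^2R$: $m=\Theta(Q\sqrt{R/\tau})$. Hence $Q/m=\Theta(\sqrt{\tau/R})$ and $\kappa=\Theta((Q/m)^{d/(d+1)})$.
- For $\tau\ge Q^2R$: $m=1$ and $\kappa=Q^{d/(d+1)}$.

Together with $M=\Theta(Q^d)$, these give the table. □

**Proof of Corollary 3.** The algorithm for tolerance $T^{-\beta}$ gives the upper bound, since $m\le R$.

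For the lower bound, keep $J=\Theta(\kappa^{d-1})=O(T^\alpha)$ clusters from Proposition 6. In each, choose a query $z_j\in\mathcal Z_j$ and a key $y_j\in\mathcal Y_j$ that maximizes its logit. For independent uniform bits $X_j$, Alice inserts $9X_j$ copies of $(y_j,0)$. To read $X_j$, Bob inserts $(y_j,1)$ and asks $z_j$, so that $\Gamma\le1$.

If $X_j=1$, then $A\le.1$. If $X_j=0$, isolation gives $A\ge1/(1+9J/T)\ge.9$ for large $T$. A valid answer therefore reveals $X_j$, and Fano's inequality gives $S_{\rm obl}=\Omega(J)$. □
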